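\documentclass[a4paper]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{center}
\LARGE\textbf{A SHORT PROOF OF L\"OBBE'S STAR DISCREPANCY BOUND FOR DOUBLE INFINITE MATRICES}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{3ex}

\begin{abstract}
ABSTRACT. In 2014 L\"obbe constructed a double infinite random matrix whose columns start from independent uniform values, follow a lacunary recursion, and eventually turn into the coordinates of a Halton sequence. He proved that, with probability at least $1-\varepsilon$, all its $N\times d$ projections have star discrepancy at most $(2576+357\log(\varepsilon^{-1}))\sqrt{d/N}$. For the same matrix and $0<\varepsilon<1$ we give a short, self-contained proof of the stronger bound
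\[
189\sqrt{\frac{4d+\log(\varepsilon^{-1})}{N}}.
\]
L\'evy's reflection argument, applied once for each face of a box, replaces both the bracketing covers and the maximal Bernstein inequality of the original proof. It also removes the need to study subsequences of Halton sequences.
\end{abstract}

\section{Introduction}

\subsection*{Discrepancy and uniform distribution}

A \emph{box} is a product of half-open intervals $[\alpha_i,\beta_i)$, possibly empty. For $y\in[0,1]^d$ we write $[0,y)=\prod_i[0,y_i)$, and $\lambda$ is Lebesgue measure. The \emph{star discrepancy} of $x_1,\dots,x_N\in[0,1)^d$ is
\[
D_N^*(x_1,\dots,x_N)=\sup_{y\in[0,1]^d}\left|\frac1N\sum_{n=1}^N\one_{[0,y)}(x_n)-\lambda([0,y))\right|.
\]
It tends to zero exactly for uniformly distributed sequences. Through the Koksma--Hlawka inequality it controls the error of numerical integration with these points as nodes; see \cite{N92}.

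\subsection*{Low-discrepancy sequences}

Let $p\ge2$ be an integer. Expand $x\in[0,1)$ as $\sum_{j\ge0}a_jp^{-j-1}$, with digits $a_j\in\{0,\dots,p-1\}$ that are not eventually equal to $p-1$. The von Neumann--Kakutani map $T_p$ increases the first digit different from $p-1$ by one and replaces all earlier digits by zero. For distinct primes $p_1,\dots,p_d$, the orbit of the origin under $(T_{p_1},\dots,T_{p_d})$ is a Halton sequence \cite{H60}. The orbit of a random point is a \emph{randomized Halton sequence} \cite{WH00}. For fixed bases the star discrepancy of these sequences is $O((\log N)^d/N)$, but this estimate is useful only when $N$ is very large compared with $d$.

\subsection*{Inverse of the star discrepancy}

Heinrich, Novak, Wasilkowski and Wo\'zniakowski \cite{HNWW01} showed that for all $N$ and $d$ there are points with
\begin{equation}\label{hnww}
D_N^*(x_1,\dots,x_N)\le C\sqrt{d/N},
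\end{equation}
where $C$ is an absolute constant. Hence the inverse of the star discrepancy, the least number of points needed for a given accuracy, grows at most linearly in $d$. Hinrichs \cite{H04} showed that this dependence on $d$ is optimal. Aistleitner \cite{A11} proved \eqref{hnww} with an explicit constant by combining chaining, Bernstein's inequality and Gnewuch's bounds for bracketing covers \cite{G08}. Suzuki \cite{S26} has recently obtained $C=2.3463$ along these lines.

One can ask for a single matrix $(x_{n,i})_{n,i\ge1}$ whose upper left $N\times d$ corners, read as $N$ points in dimension $d$, all satisfy \eqref{hnww}. Independent uniform entries give the order $\sqrt{(d+\log\log N)/N}$ for $N\ge3$; see Aistleitner and Weimar \cite{AW13} and Fiedler, Gnewuch and Wei\ss{} \cite{FGW23}. Aistleitner \cite{A13} removed the iterated logarithm by continuing each column, from some row on, as a coordinate of a Halton sequence.

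\subsection*{Lacunary sequences}

Let $\langle\cdot\rangle$ denote the fractional part. If $x$ is uniform in $[0,1)$ and $b\ge2$ is an integer, then each term of $(\langle b^{n-1}x\rangle)_{n\ge1}$ is uniform and arises from the previous one by a shift of the base $b$ digits. At fixed precision a new term therefore costs just one random digit. The terms are dependent, but their discrepancy behaves much like that of independent points \cite{P75}. L\"obbe \cite{L14} showed that such sequences can take the place of the independent entries in Aistleitner's construction.

\subsection*{Main result}

Let $p_1<p_2<\cdots$ be the odd primes, and put $b_i=2^{\lceil\log_2 i\rceil+1}$.

\begin{theorem}\label{main}
Let $x_{1,1},x_{1,2},\dots$ be independent and uniform in $[0,1)$. For $n,i\ge1$ put
\begin{equation}\label{matrix}
x_{n+1,i}=
\begin{cases}
T_{p_i}(x_{n,i}) & \text{if } i=1 \text{ or } n-1>2^{12\cdot2^i},\\
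\langle b_ix_{n,i}\rangle & \text{otherwise.}
\end{cases}
\end{equation}
Let $0<\varepsilon<1$. With probability at least $1-\varepsilon$, simultaneously for all $N,d\ge1$, the points $x_n=(x_{n,1},\dots,x_{n,d})$ satisfy
\begin{equation}\label{bound}
D_N^*(x_1,\dots,x_N)\le189\sqrt{\frac{4d+\log(\varepsilon^{-1})}{N}}.
\end{equation}
\end{theorem}

Since $\sqrt{4+t}\le2+t/4$ for $t\ge0$, the right-hand side is at most $(378+48\log(\varepsilon^{-1}))\sqrt{d/N}$. Thus Theorem \ref{main} contains \cite[Theorem 1.1]{L14}, which concerns the same matrix and has the constants $2576$ and $357$. (For $\varepsilon\ge1$ there is nothing to prove.)

The only earlier proof known to us is the one in \cite{L14}. It adapts bracketing covers to the bases $b_i$ and applies a maximal Bernstein inequality to every set in a chain of such covers. To control the variances, it also estimates the discrepancy of Halton sequences along arithmetic progressions. The later work on independent points in \cite{FGW23,S26} relies on covers and Bernstein's inequality as well.

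Our proof needs none of these tools. After symmetrization, a supremum over all boxes in $\R^s$ increases a $q$th moment by a factor of at most $4^s$. This is a factor of at most $2$ in the $L^q$ norm once $q\ge2s$. The estimate holds for arbitrary positions of the points, so the row number and the Halton entries can be carried along as additional coordinates. The row number gives uniformity in $N$, and the distribution of the Halton entries plays no part in the probabilistic estimate. All that remains of chaining is a telescoping sum over digits, one coordinate at a time.

Several ingredients come from earlier work. The division of the rows into blocks and the separation of the Halton columns from the others follow \cite{A13,L14}. Independence along residue classes is used as in \cite{L14}, and refining intervals digit by digit is standard for lacunary sequences \cite{P75}. L\'evy's inequality and symmetrization are textbook tools \cite{LT91}. Iterating a maximal inequality over the coordinates is a classical device for multiparameter processes; see Cairoli \cite{C70} and Paranjape and Park \cite{PP73}. Section \ref{sec:halton} is Halton's counting argument \cite{H60,N92}. We prove all of these in the form needed.

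\section{Preliminaries}

We write $\|X\|_q=(\E|X|^q)^{1/q}$ for $q\ge1$, and $\sigma_1,\sigma_2,\dots$ are independent uniform signs. The indicator of a box is the pointwise limit of the indicators obtained by approximating its endpoints from the left. Suprema over all boxes below may therefore be restricted to dyadic rational endpoints. In particular they are measurable.

\begin{lemma}[L\'evy's inequality]\label{levy}
Let $v_1,\dots,v_M$ be vectors in a normed space, and let $S_j=\sum_{n\le j}\sigma_nv_n$. Then $\E\max_{j\le M}\|S_j\|^q\le2\,\E\|S_M\|^q$.
\end{lemma}

\begin{proof}
Let $t>0$. On the event $\max_j\|S_j\|>t$, let $\tau$ be the first index with $\|S_\tau\|>t$. Reversing all signs after $\tau$ is a measure-preserving involution of this event. It turns $S_M$ into $2S_\tau-S_M$, and at least one of these two vectors has norm greater than $t$. Hence $\PP(\max_j\|S_j\|>t)\le2\,\PP(\|S_M\|>t)$. Now integrate against $qt^{q-1}\,dt$.
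\end{proof}

\begin{corollary}\label{boxes}
For fixed $z_1,\dots,z_M\in\R^s$ and $a_1,\dots,a_M\in\R$, with $A$ ranging over all boxes,
\[
\E\sup_A\Big|\sum_{n=1}^M\sigma_na_n\one_A(z_n)\Big|^q\le4^s\,\E\Big|\sum_{n=1}^M\sigma_na_n\Big|^q.
\]
\end{corollary}

\begin{proof}
A box is defined by $2s$ conditions, each comparing one coordinate with a threshold. Let $\mathcal A_j$ be the family of sets defined by the first $j$ conditions, with arbitrary thresholds. Thus $\mathcal A_0=\{\R^s\}$, and $\mathcal A_{2s}$ consists of all boxes. Given $j\ge1$, sort the points so that those satisfying the $j$th condition form an initial segment, whatever its threshold. Apply Lemma \ref{levy} to the vectors $v_n=(a_n\one_A(z_n))_{A\in\mathcal A_{j-1}}$ with the supremum norm. It shows that the expected supremum over $\mathcal A_j$ is at most twice that over $\mathcal A_{j-1}$.
\end{proof}

\begin{lemma}\label{indep}
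Let $z_1,\dots,z_M$ be independent random points in $\R^s$, with arbitrary distributions, and put
\[
Z(A)=\sum_{n=1}^M\big(\PP(z_n\in A)-\one_A(z_n)\big).
\]
Let $S\subset\R^s$ be a Borel set, $\mu=\sum_n\PP(z_n\in S)$, and $q\ge2s+1$. Then, with $A$ ranging over all boxes,
\[
\Big\|\sup_A|Z(A)|\Big\|_q\le4\sqrt{qM}
\qquad\text{and}\qquad
\Big\|\sup_AZ(A\cap S)\Big\|_q\le4\sqrt{q\mu}.
\]
\end{lemma}

The second bound is one-sided, and for this reason it holds however small $\mu$ is.

\begin{proof}
If $M<q$, the first bound follows from $|Z(A)|\le M$. If $\mu<q$, the second follows from $0\le\sup_AZ(A\cap S)\le\mu$. Since $S=\R^s$ is allowed, it remains to show that $X=\sup_A|Z(A\cap S)|$ satisfies $\|X\|_q\le4\sqrt{q\mu}$ when $\mu\ge q$.

Let $(z_n')$ be an independent copy of $(z_n)$, and take the signs independent of both. By Jensen's inequality, replacing $\PP(z_n\in A\cap S)$ by $\one_{A\cap S}(z_n')$ does not decrease $\|X\|_q$. Exchanging $z_n$ and $z_n'$ preserves the joint distribution, so we may then multiply the $n$th summand by $\sigma_n$. The triangle inequality and Corollary \ref{boxes}, applied conditionally on the points, give
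\[
\|X\|_q\le2\,\Big\|\sup_A\Big|\sum_n\sigma_n\one_S(z_n)\one_A(z_n)\Big|\Big\|_q\le2\cdot4^{s/q}\|W\|_q,
\qquad W=\sum_n\sigma_n\one_S(z_n).
\]
For $t=\sqrt{q/\mu}\le1$ we have $\cosh t-1\le t^2$, and so
\[
\E e^{\pm tW}=\prod_n\big(1+\PP(z_n\in S)(\cosh t-1)\big)\le e^{\mu t^2}=e^q.
\]
The inequality $u^q\le(q/e)^qe^u$ with $u=t|W|$ now yields $\E|W|^q\le2(q/t)^q=2(q\mu)^{q/2}$. Therefore $\|X\|_q\le2\cdot2^{(2s+1)/q}\sqrt{q\mu}\le4\sqrt{q\mu}$.
\end{proof}

\section{Randomized Halton sequences}\label{sec:halton}

We need only a crude estimate, valid for every starting point.

\begin{lemma}\label{halton}
Let $k\ge1$ and $1\le M\le N$ be integers, and suppose that $k=1$ or $N\ge2^{12\cdot2^k}$. Then any $M$ consecutive points $u_1,\dots,u_M$ of an orbit of $(T_{p_1},\dots,T_{p_k})$ satisfy
\[
MD_M^*(u_1,\dots,u_M)\le9\sqrt N.
\]
\end{lemma}

\begin{proof}
If the first $r$ digits of $x$ are read as the integer $\sum_{j<r}a_jp^j$, then $T_p$ adds $1$ to this integer modulo $p^r$. Call a box in $[0,1)^k$ elementary if it has the form $\prod_i[c_ip_i^{-r_i},(c_i+1)p_i^{-r_i})$ with integers $c_i,r_i\ge0$. By the Chinese Remainder Theorem, $u_n$ lies in a given elementary box exactly when $n$ lies in a certain residue class modulo $\prod_ip_i^{r_i}$. So the number of points in the box differs from $M$ times its volume by at most $1$.

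Choose the integer $R$ with $2^{R-1}\le N<2^R$, and put $Q=\prod_{i\le k}(p_iR)$. If $y_i\in[0,1]$ is a multiple of $p_i^{-R}$, then $[0,y_i)$ splits into at most $p_i$ elementary intervals of each of the lengths $p_i^{-1},\dots,p_i^{-R}$. If this holds for all $i$, then $[0,y)$ splits into at most $Q$ elementary boxes. An arbitrary $[0,y)$ lies between two such boxes whose volumes differ by at most $\sum_ip_i^{-R}\le k/N$. Hence
\[
MD_M^*(u_1,\dots,u_M)\le Q+k\le2Q.
\]
For $k=1$ we have $2Q=6R\le9\cdot2^{(R-1)/2}\le9\sqrt N$. For $k\ge2$ write $R=12\cdot2^kt$, where $t\ge1$. Bertrand's postulate gives $p_i\le2^{i+1}$, so $p_iR\le2^{2k+5}t\le2^{(2k+5)t}$ for $i\le k$. Since $k(2k+5)\le6\cdot2^k$, we obtain $Q\le2^{R/2}\le\sqrt{2N}$.
\end{proof}

\section{Proof of Theorem \ref{main}}

We first reduce the theorem to one moment estimate, and then prove that estimate.

\subsection*{Reduction to blocks}

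Put $L_1=1$ and $L_i=2^{12\cdot2^i}+2$ for $i\ge2$. By \eqref{matrix},
\[
x_{n,i}=\langle b_i^{n-1}x_{1,i}\rangle\quad(n\le L_i),
\qquad
x_{n+1,i}=T_{p_i}(x_{n,i})\quad(n\ge L_i).
\]
Given $d$, put $q=4d+\log(\varepsilon^{-1})$. Divide the positive integers into the blocks $I_k=[L_k,L_{k+1})$ for $1\le k<d$ and $I_d=[L_d,\infty)$. For $n\in I_k$ write $x_n=(u_n,\xi_n)$, where $u_n$ consists of the first $k$ coordinates. Within this block, the points $u_n$ form an orbit as in Lemma \ref{halton} and depend only on $x_{1,1},\dots,x_{1,k}$, while $\xi_n=(\langle b_i^{n-1}x_{1,i}\rangle)_{k<i\le d}$.

For $1\le k<d$ and integers $m\ge1$ define
\[
X_{d,k,m}=\sup_{U,y}\Big|\sum_{n\in I_k,\ n\le2^m}\one_U(n,u_n)\big(\one_{[0,y)}(\xi_n)-\lambda([0,y))\big)\Big|,
\]
where $U$ ranges over the boxes in $\R^{k+1}$ and $y=(y_i)_{k<i\le d}$ over $[0,1]^{d-k}$. We prove below that
\begin{equation}\label{moment}
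\|X_{d,k,m}\|_q\le15\sqrt{q2^m}.
\end{equation}
By Markov's inequality, $X_{d,k,m}$ then exceeds $15e\sqrt{q2^m}$ with probability at most $e^{-q}=\varepsilon e^{-4d}$. Since $\sum_{d\ge2}13d\,2^de^{-4d}\le13\sum_{d\ge2}12^{-d}<1$, with probability at least $1-\varepsilon$ we have
\begin{equation}\label{good}
X_{d,k,m}\le15e\sqrt{q2^m}\qquad\text{for all } d>k\ge1 \text{ and } 1\le m\le13\cdot2^d.
\end{equation}

Assume \eqref{good}, and fix $N$ and $d$. Let $I_1,\dots,I_K$ be the blocks that meet $[1,N]$, and let $N_k$ be the largest integer in $I_k\cap[1,N]$. For $n\in I_k$ and a box $[0,v)\times[0,y)\subset[0,1)^k\times[0,1)^{d-k}$, the centred indicator of the box at $x_n$ equals
\[
\one_{[0,v)}(u_n)\big(\one_{[0,y)}(\xi_n)-\lambda([0,y))\big)
+\lambda([0,y))\big(\one_{[0,v)}(u_n)-\lambda([0,v))\big).
\]
For $k=d$ the first term is absent and $\lambda([0,y))$ is read as $1$.

Sum over $L_k\le n\le N_k$. Since $N_k\ge L_k$, Lemma \ref{halton} bounds the sum of the second terms by $9\sqrt{N_k}$ in absolute value. If $k<d$, then $N_k<L_d\le2^{13\cdot2^d}$. We may therefore use \eqref{good} with $2^{m-1}\le N_k<2^m$ and $U=[1,N_k+1)\times[0,v)$. This bounds the sum of the first terms by $15e\sqrt{2qN_k}\le58\sqrt{qN_k}$ in absolute value. As $q\ge4$, the $k$th block contributes at most $63\sqrt{qN_k}$.

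Finally, $N_K=N\ge L_K$, and for $k<K$ we have $N_k<L_{k+1}$ and $L_{k+1}\ge4L_k$. Hence
\[
ND_N^*(x_1,\dots,x_N)\le63\sqrt q\,\Big(\sqrt N+\sum_{k=2}^K\sqrt{L_k}\Big)\le189\sqrt{qN},
\]
which is \eqref{bound}.

\subsection*{The moment estimate}

To prove \eqref{moment}, fix $d>k\ge1$ and $m$, and condition on $x_{1,1},\dots,x_{1,k}$. It suffices to prove the bound for the conditional norm. The $u_n$ are now fixed, and the joint distribution of the $\xi_n$ is unchanged. Put $M=2^m$, $z_n=(n,u_n,\xi_n)\in\R^{d+1}$ and
\[
Z(A)=\sum_{n\in I_k,\ n\le M}\big(\PP(z_n\in A)-\one_A(z_n)\big).
\]
Each $\xi_n$ is uniform in $[0,1)^{d-k}$, so $X_{d,k,m}=\sup_{U,y}|Z(U\times[0,y))|$.

For $h\ge1$, say that a box $U\times\prod_{k<i\le d}[\alpha_i,\beta_i)$ has \emph{level} $h$ if $\alpha_i$ and $\beta_i$ are multiples of $b_i^{-8h}$ for each $i$. No condition is imposed on the box $U$. Whether $z_n$ lies in a box of level $h$ is unaffected if we truncate each $x_{n,i}$, $i>k$, after $8h$ digits in base $b_i$. The retained digits are those of $x_{1,i}$ in positions $n,\dots,n+8h-1$. Consequently the truncated points are independent as $n$ runs through a residue class modulo $8h$.

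Since $q\ge4d\ge2(d+1)+1$, Lemma \ref{indep} applies to the truncated points of each class. We add the resulting bounds by the triangle inequality, noting that the sizes $M_1,\dots,M_{8h}$ of the classes satisfy $\sum_j\sqrt{M_j}\le\sqrt{8hM}$. We do this in two cases.

First let $Y$ be the supremum of $|Z(A)|$ over the boxes of level $1$. The first bound of Lemma \ref{indep} gives
\begin{equation}\label{coarse}
\|Y\|_q\le4\sqrt{8qM}.
\end{equation}

Next let $h\ge1$, $k<i\le d$ and $B=b_i^{8h}$. Consider the $B$ slabs in $\R^{d+1}$ obtained by restricting the coordinate belonging to column $i$ to an interval $[c/B,(c+1)/B)$, where $c=0,\dots,B-1$. Let $Y_{h,i}\ge0$ be the supremum of $Z(A)$, without absolute value, over the boxes of level $h+1$ that lie in one of these slabs. A point truncated after $8(h+1)$ digits lies in a given slab with probability $1/B$. By the second bound of Lemma \ref{indep}, the supremum for a single slab has $L^q$ norm at most $4\sqrt{8(h+1)qM/B}$. Bounding the maximum of the $B$ $q$th powers by their sum, and using $q\ge4$, we get
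\begin{equation}\label{fine}
\|Y_{h,i}\|_q\le4\sqrt{8(h+1)qM}\;B^{1/q-1/2}\le4\sqrt{8qM}\,(h+1)\,b_i^{-2h}.
\end{equation}

We claim that, for all $U$ and $y$,
\begin{equation}\label{chain}
|Z(U\times[0,y))|\le Y+\sum_{h\ge1}\sum_{k<i\le d}Y_{h,i}.
\end{equation}
We may assume that the $y_i$ are dyadic rationals. Begin with the box of level $1$ obtained by rounding each $y_i$ down to a multiple of $b_i^{-8}$. For $h=1,2,\dots$, and within each $h$ for $i=k+1,\dots,d$, refine the rounding of $y_i$ from precision $b_i^{-8h}$ to precision $b_i^{-8(h+1)}$. Step $(h,i)$ adjoins a disjoint box of level $h+1$ that lies in one of the slabs above. It therefore raises $Z$ by at most $Y_{h,i}$. As the $b_i$ are powers of $2$, we reach $U\times[0,y)$ after finitely many steps. This proves the upper bound for $Z(U\times[0,y))$. For the lower bound, round up throughout. Then step $(h,i)$ removes a box of the same kind, and so lowers $Z$ by at most $Y_{h,i}$. This proves \eqref{chain}.

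For each $j\ge2$ there are $2^{j-2}$ indices $i$ with $b_i=2^j$. Thus $\sum_{i\ge2}b_i^{-2}=1/8$, and hence $\sum_{i\ge2}b_i^{-2h}\le8^{-h}$. Combining \eqref{coarse}, \eqref{fine} and \eqref{chain}, we obtain
\[
\|X_{d,k,m}\|_q\le4\sqrt{8qM}\sum_{h\ge0}(h+1)8^{-h}=4\sqrt8\cdot\frac{64}{49}\sqrt{qM}\le15\sqrt{qM}.
\]
This is \eqref{moment}, and Theorem \ref{main} follows. \qed

\begin{thebibliography}{99}
\bibitem{A11} Aistleitner, C.: Covering numbers, dyadic chaining and discrepancy, J. Complexity 27, 531--540 (2011)
\bibitem{A13} Aistleitner, C.: On the inverse of the discrepancy for infinite dimensional infinite sequences, J. Complexity 29, 182--194 (2013)
\bibitem{AW13} Aistleitner, C., Weimar, M.: Probabilistic star discrepancy bounds for double infinite random matrices, in: Monte Carlo and Quasi-Monte Carlo Methods 2012, Springer, 271--287 (2013)
\bibitem{C70} Cairoli, R.: Une in\'egalit\'e pour martingales \`a indices multiples et ses applications, in: S\'eminaire de Probabilit\'es IV, Lecture Notes in Math. 124, Springer, 1--27 (1970)
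\bibitem{FGW23} Fiedler, J., Gnewuch, M., Wei\ss, C.: New bounds for the extreme and the star discrepancy of double-infinite matrices, arXiv:2305.04686 (2023)
\bibitem{G08} Gnewuch, M.: Bracketing numbers for axis-parallel boxes and applications to geometric discrepancy, J. Complexity 24, 154--172 (2008)
\bibitem{H60} Halton, J.H.: On the efficiency of certain quasi-random sequences of points in evaluating multi-dimensional integrals, Numer. Math. 2, 84--90 (1960)
\bibitem{HNWW01} Heinrich, S., Novak, E., Wasilkowski, G.W., Wo\'zniakowski, H.: The inverse of the star-discrepancy depends linearly on the dimension, Acta Arith. 96, 279--302 (2001)
\bibitem{H04} Hinrichs, A.: Covering numbers, Vapnik--\v{C}ervonenkis classes and bounds for the star-discrepancy, J. Complexity 20, 477--483 (2004)
\bibitem{LT91} Ledoux, M., Talagrand, M.: Probability in Banach Spaces, Springer, Berlin (1991)
\bibitem{L14} L\"obbe, T.: Star discrepancy bounds of double infinite matrices induced by lacunary systems, arXiv:1408.2216 (2014)
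\bibitem{N92} Niederreiter, H.: Random Number Generation and Quasi-Monte Carlo Methods, SIAM, Philadelphia (1992)
\bibitem{PP73} Paranjape, S.R., Park, C.: Laws of iterated logarithm of multiparameter Wiener processes, J. Multivariate Anal. 3, 132--136 (1973)
\bibitem{P75} Philipp, W.: Limit theorems for lacunary series and uniform distribution mod 1, Acta Arith. 26, 241--251 (1975)
\bibitem{S26} Suzuki, K.: Asymptotically optimal bracketing covers for anchored boxes with applications to star discrepancy, arXiv:2608.00899 (2026)
\bibitem{WH00} Wang, X., Hickernell, F.J.: Randomized Halton sequences, Math. Comput. Modelling 32, 887--899 (2000)
\end{thebibliography}

\end{document}
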